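# A Pigeonhole Proof of Sensen's Multicommodity Flow Bound for Graph Partitioning

Claude

*Autonomous unpublished manuscript*

## Abstract

Sensen's lower bounds for partitioning a weighted graph into parts of bounded weight rest on one theorem, which guarantees how much demand of an arbitrary multicommodity flow instance crosses every feasible partition. We give a short, self-contained proof of this theorem at full strength. The original proof maximizes a sum of squares by an exchange argument. We replace that step by counting the parts whose weight exceeds one threshold. The same count yields a sharper guarantee, which is exact when the vertices have unit weight, the maximal part size is an integer, and each source sends the same amount to all other vertices.

## 1 Introduction

In the Graph Partitioning problem, vertices of total weight $N$ must be distributed over $p$ parts of weight at most $M$, cutting as little edge weight as possible. The problem is NP-hard, and exact algorithms depend on good lower bounds; see the survey [1]. A classical bound routes a clique through the graph and divides the demand that must cross the cut by the congestion of the routing [4]. Sensen [7] extended this method to arbitrary demands. His main result [7, Theorem 2] bounds the crossing demand from below, and this bound is the objective of the linear programs in his branch & bound algorithm.

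In this paper we simplify the proof of that theorem. The bound has two terms. The first is what one obtains by pretending that every part is full. The second is the gain from unused capacity, and it is proportional to $R(M-R)$, where $N=qM+R$ and $q=\lfloor N/M\rfloor$. The work lies in the second term. We obtain it by asking how many parts weigh more than $R$. If at most $q$ do, the remaining parts supply the whole gain. Otherwise the parts heavier than $R$ supply it.

The proof in [7] first reduces the theorem to an inequality for the part weights $N_i$. We keep this reduction and carry it out for one vertex at a time. Sensen then rewrites the inequality in terms of $\sum N_i^2$, identifies the maximizing vector $(M,\dots,M,R,0,\dots,0)$ by moving units of weight between parts, and evaluates the maximum. None of these three steps is needed here. The bounds are studied further in Sensen's dissertation [8] and by Sellmann, Sensen and Timajev [6]. The full texts of those two works were not available to us, so our comparison is with the proof in [7].

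The inequality for the part weights is not new, and it can also be derived from general results. One is the majorization inequality for convex functions [3]. Another is the lower bound on the variance of an integer random variable with given mean (see e.g. [9, Section 2.1]), applied to a sum of independent Bernoulli variables with means $N_i/M$. Our proof needs no such auxiliary result. Its closest relative is the derivation of Gomory's mixed-integer cut [2], which also classifies terms by comparison with a remainder and then uses that an integer is either at most $q$ or at least $q+1$. Our contribution is to apply this case distinction to the parts of a partition.

Section 2 fixes the notation, and Section 3 contains the complete proof. Section 4 records the sharper guarantee, which the main proof does not use. Its proofs are in the appendix.

## 2 Definitions

### 2.1 Graph Partitioning

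**Definition 1**
*An instance of the Graph Partitioning problem consists of an undirected graph $G=(V,E)$, positive vertex weights $g$, positive edge weights $f$, a number of parts $p$, and a maximal size $M>0$. Write $g(U):=\sum_{v\in U}g(v)$. A partition of $V$ into possibly empty parts $V_1,\dots,V_p$ is feasible if $g(V_i)\le M$ for all $i$. The total weight of the edges joining different parts is $CutSize(V_1,\dots,V_p)$, and its minimum over all feasible partitions is $CutSize$.*

We assume that a feasible partition exists. The weights and $M$ are integers in [7], but here they may be real. Throughout,

$$N:=g(V),\qquad q:=\lfloor N/M\rfloor,\qquad R:=N-qM,$$

so that $0\le R<M$.

### 2.2 Multicommodity Flows

**Definition 2**
*A Multicommodity Flow instance on $G$ consists of demands $d_{u,w}\ge0$ for $u,w\in V$, with $d_{u,u}=0$. A flow specifies the amount $h(u,v,w)\ge0$ that originates at $u$ and passes from $v$ to $w$. This amount is zero unless $\{v,w\}\in E$, and it satisfies the conservation equations*

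$$\sum_{v\in V}\bigl(h(u,v,w)-h(u,w,v)\bigr)=d_{u,w}\qquad(u\ne w).$$

*The congestion of the flow is the least $C\ge0$ such that $\sum_{u}\bigl(h(u,v,w)+h(u,w,v)\bigr)\le C\cdot f(\{v,w\})$ for every edge $\{v,w\}$. The demand crossing a partition is*

$$CutFlow(V_1,\dots,V_p):=\sum_{i=1}^p\ \sum_{u\in V_i}\ \sum_{w\notin V_i}d_{u,w}.$$

## 3 Multicommodity Bounds

### 3.1 General Idea

All the bounds use the standard fact that a cut must carry the demand it separates (see [5] and [7, Theorem 1]). We include its proof for completeness.

**Theorem 1**
*If the demands can be routed with congestion $C$, then every partition satisfies*

$$CutFlow(V_1,\dots,V_p)\le C\cdot CutSize(V_1,\dots,V_p).$$

**Proof:**
Let $F$ be the set of edges joining different parts. Fix $u\in V_i$ and add its conservation equations over all $w\notin V_i$. Flow between two vertices outside $V_i$ cancels, so

$$\sum_{w\notin V_i}d_{u,w}\le\sum_{\{v,w\}\in F}\bigl(h(u,v,w)+h(u,w,v)\bigr).$$

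Now sum over all $u\in V$ and apply the definition of $C$. ∎

Thus, for $C>0$, any lower bound on the $CutFlow$ of an optimal partition gives a lower bound on $CutSize$ after division by $C$.

### 3.2 The Guaranteed CutFlow

Sensen considers three families of demands, each contained in the next.

**Definition 3**
*For $v\ne w$, the demand $d_{v,w}$ equals*

- *$g(v)\,g(w)$ in the 1-1-MC instance;*
- *$s(v)\,g(w)$ in a VarMC instance, with arbitrary strengths $s(v)\ge0$;*
- *$s(v,w)\,g(w)$ in an MVarMC instance, with arbitrary strengths $s(v,w)\ge0$ and $s(v,v)=0$.*

For an MVarMC instance put

$$\bar s_v:=\max_{w\in V}s(v,w),\qquad \tilde s:=\min_{v\in V}\frac{\bar s_v}{g(v)},\qquad B:=\sum_{v\in V}\Bigl(\sum_{w\in V}s(v,w)\,g(w)-\bar s_v\bigl(M-g(v)\bigr)\Bigr).$$

We also write $\bar s(U):=\sum_{v\in U}\bar s_v$, so that $\bar s(U)\ge\tilde s\,g(U)$. The main theorem is the following.

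**Theorem 2** (Sensen [7, Theorem 2])
*For every MVarMC instance and every feasible partition,*

$$CutFlow(V_1,\dots,V_p)\ge B+\tilde s\,R(M-R).$$

**Proof:**
Let $r_i:=M-g(V_i)\ge0$ be the *room* left in part $i$. A vertex $v\in V_i$ sends at most $\bar s_v\,(M-g(v)-r_i)$ to the other vertices of its part, and the rest of its demand crosses the partition. Summing over $v$ gives

$$CutFlow(V_1,\dots,V_p)-B\ \ge\ \sum_i\bar s(V_i)\,r_i\ \ge\ \tilde s\sum_i g(V_i)\,r_i.\tag{1}$$

Call a part *heavy* if it weighs more than $R$, and *light* otherwise.

- If at most $q$ parts are heavy, the light parts have total weight at least $N-qM=R$, and each of them has room at least $M-R$.
- If at least $q+1$ parts are heavy, the heavy parts have total room at least $(q+1)M-N=M-R$, and each of them has weight at least $R$.

In both cases $\sum_i g(V_i)\,r_i\ge R(M-R)$. ∎

As in [7], the guarantees for the other two families follow by substitution.

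**Lemma 1**
*Let $|V|\ge2$. For every feasible partition, the $CutFlow$ of a VarMC instance is at least*

$$(N-M)\sum_{v\in V}s(v)+R(M-R)\min_{v\in V}\frac{s(v)}{g(v)},$$

*and the $CutFlow$ of the 1-1-MC instance is at least $N(N-M)+R(M-R)$.*

**Proof:**
Take $s(v,w)=s(v)$ for $w\ne v$ in Theorem 2. Then $\bar s_v=s(v)$, and $v$ contributes $s(v)(N-g(v))-s(v)(M-g(v))=s(v)(N-M)$ to $B$. For the 1-1-MC instance take $s(v)=g(v)$. ∎

The proof of Theorem 2 works for any numbers $\bar s_v\ge0$ such that $s(v,w)\le\bar s_v$ whenever $v$ and $w$ share a part. It therefore also covers the branch & bound subproblems of [7, Section 4.1], where pairs that are forced apart are left out of the maximum defining $\bar s_v$.

## 4 Theoretical Analyses

### 4.1 A Sharper Remainder Term

An argument through $\sum g(V_i)^2$ needs the second inequality in (1), which replaces every ratio $\bar s_v/g(v)$ by the smallest one. A single vertex that sends nothing then erases the remainder term. Our two cases apply directly to the middle sum in (1), so this replacement can be skipped.

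**Theorem 3**
*For an MVarMC instance let $\mu:=\min\{\bar s(U):U\subseteq V,\ g(U)\ge R\}$. Then $\mu\ge\tilde sR$, and every feasible partition satisfies*

$$CutFlow(V_1,\dots,V_p)\ge B+\mu\,(M-R).$$

*For a VarMC instance with unit vertex weights, integer $M$ and $|V|\ge2$, some feasible partition attains equality.*

### 4.2 Comparison of the Bounds

The gain can persist when the strengths and the flow are chosen optimally for each bound.

**Lemma 2**
*Let $G$ consist of $K_4$ and an isolated vertex, with unit vertex and edge weights, $p=2$ and $M=3$. For every choice of strengths and flow with $C>0$, Theorems 1 and 2 give a lower bound of at most $2$ on $CutSize$. For a suitable choice, Theorems 1 and 3 give $5/2$, which rounds up to the true value $3$.*

## 5 Conclusion and further Work

Sensen's guarantee follows from one estimate per vertex and a count of the parts heavier than $R$. The proof uses no sum of squares, no exchange argument and no integrality of the weights. It also allows $\tilde sR$ to be replaced by $\mu$. This changes nothing when $R=0$. For $R>0$ we have not tested whether it reduces the search trees on practical instances.

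## Appendix

### Proof of Theorem 3

**Proof:**
The inequality $\mu\ge\tilde sR$ follows from $\bar s(U)\ge\tilde s\,g(U)$. Now return to the two cases in the proof of Theorem 2. In the first case, the union $U$ of the light parts has $\bar s(U)\ge\mu$, and each light part has room at least $M-R$. In the second case, every heavy part has $\bar s(V_i)\ge\mu$, and the heavy parts have total room at least $M-R$. Either way $\sum_i\bar s(V_i)\,r_i\ge\mu(M-R)$, and (1) gives the bound.

For the equality statement, divide $V$ into a set $U$ of $R$ vertices of smallest strength and $q$ sets of exactly $M$ vertices. This uses $\lceil N/M\rceil$ nonempty parts, which is at most $p$ because a feasible partition exists. In a VarMC instance the first inequality in (1) is an equality. Full parts and empty parts contribute nothing to the middle sum, so that sum equals $\bar s(U)(M-R)=\mu(M-R)$. ∎

### Proof of Lemma 2

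**Proof:**
Here $N=5$, $R=2$ and $M-R=1$. A feasible partition divides the clique as $3+1$ or as $2+2$, and both occur. These cut three and four edges respectively, so $CutSize=3$.

Consider any demands that can be routed with congestion $C>0$, and let $D_v$ be the total demand sent by $v$. The isolated vertex neither sends nor receives, so $\tilde s=0$ and $D_v\le3\bar s_v$ for all $v$. Every unit of demand uses at least one of the six edges, so $\sum_vD_v\le6C$. The guarantee of Theorem 2 is therefore

$$B=\sum_v(D_v-2\bar s_v)\le\frac13\sum_vD_v\le2C.$$

For the second claim, let each clique vertex send one unit to each other clique vertex along their common edge. Then $C=2$, $B=4$ and $\mu=1$, so Theorems 1 and 3 give $CutSize\ge5/2$. ∎
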